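# How accurately does density-preserving quantization preserve the density?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quantization with respect to the PD-distance, the large-sample limit of the shortest path distance in an unweighted kNN graph, yields centers whose distribution converges to the data density. We determine the speed of this convergence in two dimensions. Over smooth densities on a flat torus, the worst-case Wasserstein distance between the $K$ optimal centers and the density has order exactly $\log K/\sqrt K$. A random subsample does better by a factor $\sqrt{\log K}$. The loss comes from a threshold. A ripple in the density with amplitude well between $1/\sqrt K$ and $\log K/\sqrt K$ appears in the centers with only $10/13$ of its amplitude, whereas larger ripples appear in full. The same results hold for Euclidean $K$-means and its limiting density, and the upper bound also holds on convex domains.

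**Keywords:** Vector quantization, PD-distance, rate of convergence, downsampling

## 1. Introduction

A vector quantizer replaces a large data set by $K$ centers. If the centers are to stand in for the data, they should be distributed like the data. Euclidean $K$-means fails this test: for a density $p$ on $\mathbb R^d$, its optimal centers follow a density proportional to $p^{d/(d+2)}$ (Graf and Luschgy, 2000). Alamgir, Lugosi and von Luxburg (2014) removed the bias by measuring distortion in the PD-distance. They proved that the optimal centers then follow $p$ as $K\to\infty$. They also showed that these centers leave smaller holes than a random subsample, and proposed them for downsampling geometric graphs.

How close to $p$ are $K$ optimal centers? In the plane there are two natural benchmarks. A grid adapted to $p$ has Wasserstein error of order $1/\sqrt K$. A random subsample has expected error $O(\sqrt{\log K/K})$ (Ajtai et al., 1984; Bobkov and Ledoux, 2021). Since optimal centers are evenly spaced, one might expect them to match the grid.

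Earlier work does not settle this. Gruber (2004) proves convergence on manifolds without a rate. Graf et al. (2012) determine the masses of cells up to constant factors. Gruber (2001) and Bourne et al. (2014) show that most planar cells are nearly regular hexagons. Caglioti et al. (2018) compute the quantization error of smoothly deformed hexagonal lattices. Quattrocchi (2024) studies point sets chosen to minimize the Wasserstein error itself, which is a different optimization problem. We know of no published rate for the distribution of optimal centers of a non-uniform density beyond dimension one.

We show that the worst-case error has order $\log K/\sqrt K$, which is slower than both benchmarks. Estimates of the quantization error alone give only $K^{-1/4}$. To go further, we prove that the deviations of the cell sizes cancel along the rows of the hexagonal pattern. For the lower bound we exhibit densities whose optimal centers have an explicit bias.

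Our proofs borrow from the theory of crystals. The threshold is analogous to the critical misfit of a strained film (Matthews and Blakeslee, 1974), and one construction uses the grain boundaries of Read and Shockley (1950). The use of Bourgain–Brezis estimates for dislocations comes from Garroni et al. (2010), and orientation fields of bounded variation appear in Lauteri and Luckhaus (2016). These works start from a model of an elastic solid. Here we derive the elastic behavior from the quantization problem.

## 2. Definitions and formal setup

Let $\mathcal X$ be a flat two-dimensional torus of area one. Convex domains are treated in Section 4.4. Fix $C_0>0$, and let $\mathcal Q$ be the class of probability densities $q$ with $\|\log q\|_{C^8}\le C_0$. For $q\in\mathcal Q$ and $\gamma\in\{0,1\}$, let $\varrho$ be the geodesic distance with length element $q^{\gamma/2}|dx|$. The quantization error of a finite set $A$ is
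$$\Phi(A)=\int_{\mathcal X}\min_{a\in A}c(x,a)\,dx,\qquad c(x,a)=\varrho(x,a)^2q(x)^{2-\gamma}.$$
For $\gamma=1$ this is quantization of $p=q$ with the PD-distance. For $\gamma=0$ it is Euclidean $K$-means for $p\propto q^2$. We call $A$ *optimal* if it minimizes $\Phi$ among sets of $K$ points. In both cases optimal sets follow $q$ as $K\to\infty$.

**Definition 1 (Density error)** *The density error of a set $A$ of $K$ points is the Wasserstein distance*
$$W(A,q)=\sup_{\mathrm{Lip}(\phi)\le1}\Big|\frac1K\sum_{a\in A}\phi(a)-\int\phi\, q\Big|.$$

The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $\mathcal X$ and $C_0$. We assume throughout that $K$ is large.

## 3. Optimal centers form a crystal

Set $L=\sqrt K$. In all lemmas and proofs we magnify $\mathcal X$ by $L$, and keep the names $q$ and $c$ for $q(x/L)$ and $L^2c(x/L,a/L)$. Thus $\int q=K$. With $h=1/L$, Taylor expansion gives, for $|x-a|=O(1)$,
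$$|\nabla q|\lesssim h,\qquad|\nabla^2q|\lesssim h/L,\qquad c(x,a)=q(x)^2|x-a|^2+h\,c_1(x/L,a-x),\tag{1}$$
where $c_1$ is bounded in $C^2$.

Let $\Lambda$ be the hexagonal lattice with one point per unit area. Its triangles have area $1/2$, and we denote their side length by $\ell$. Its error per cell is $\kappa=5/(18\sqrt3)$. The *excess* of a set $A$ of any size is
$$\mathcal G(A)=\Phi(A)+\kappa|A|-2\kappa\int q .$$

A set is *Delone* if its separation is bounded below and its covering radius is bounded above by constants. Its Euclidean Delaunay triangulation then has $2|A|$ triangles, with sides of order one and angles bounded below. For a triangle $T$ with centroid $x_T$, put $q_T=q(x_T)$ and $\hat T=\sqrt{q_T}\,T$. Define
$$e_T=\sum\big(\sqrt{q_T}\,|v-w|-\ell\big)^2,$$
summing over the edges $vw$ of $T$ and of its three neighbors. Fix a small constant $\eta$. We call $T$ *good* if $e_T\le\eta^2$, and *bad* otherwise.

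The empty circumdiscs of a good triangle and of its neighbors keep all other centers away. Hence the nearest centers of a point of $T$ are vertices of $T$, and those of a point on an edge are endpoints of that edge. The contribution of a good triangle to $\mathcal G$ is therefore
$$g(T)=\int_T\Big(\min_{v\text{ vertex of }T}c(x,v)-2\kappa q(x)\Big)dx+\frac\kappa2 .$$
We write $g_0$ for this function when $q\equiv1$.

**Lemma 2 (Excess of one triangle)**

1. *The function $g_0$ is smooth near equilateral triangles. If $T$ is the image under $I+\varepsilon$ of an equilateral triangle of area $1/2$, then*
$$g_0(T)=\frac\kappa2\Big[(\varepsilon_{11}+\varepsilon_{22})^2+\tfrac3{10}(\varepsilon_{11}-\varepsilon_{22})^2+\tfrac3{10}(\varepsilon_{12}+\varepsilon_{21})^2\Big]+O(|\varepsilon|^3).\tag{2}$$
2. *Triangles of bounded size satisfy $g(T)=g_0(\hat T)+O(h)$. Suppose the vertices of a good triangle move with velocities of size at most $V\lesssim L$ that differ from each other by $O(1)$. Then the rates of change of $g(T)$ and of $g_0(\hat T)$, with $q_T$ held fixed, differ by $O(h+hV\sqrt{e_T})$.*

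**Lemma 3 (The excess controls the deformation)** *Optimal sets are Delone. There is a constant $C$ such that every Delone set satisfies*
$$\mathcal G(A)+ChK\asymp\sum_Te_T+hK.$$

**Lemma 4 (Size of the optimal excess)** *Optimal sets satisfy $\mathcal G(A)\lesssim L$.*

The proofs are in Appendices A and B. Together the lemmas give $\sum_Te_T\lesssim L$ for optimal sets, so there are $O(L)$ bad triangles. A vertex surrounded by good triangles has degree six. Consequently, if $|\phi|\lesssim1$ and $\mathrm{Lip}(\phi)\lesssim1/L$, then
$$\sum_{a\in A}\phi(a)=\frac12\sum_T\phi(x_T)+O(L),\qquad\int\phi\,q=\sum_T\phi(x_T)|\hat T|+O(L).\tag{3}$$
Since $|\hat T|-\frac12=O(\sqrt{e_T})$, the Cauchy–Schwarz inequality yields $W(A,q)\lesssim K^{-1/4}$.

## 4. The rate of density preservation

Picture a crystal whose spacing is too small by a fraction $\epsilon$ over a region of width $L$. Removing one row lets it relax and gains energy of order $\epsilon L$. The two ends of the missing row are dislocations, which cost energy of order $\log L$. An optimal crystal should therefore have $\epsilon\lesssim\log L/L$. The next theorem confirms this.

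**Theorem 5 (Rate of convergence)** *For every $q\in\mathcal Q$ and every optimal set $A$ of $K$ centers,*
$$W(A,q)\lesssim\frac{\log K}{\sqrt K}.$$

The rows of an optimal set may bend and run into defects. We first control their direction, then compute the effect of adding or removing a row, and finally sum over all rows.

### 4.1. The orientation of the crystal

For a good triangle $T$, let $\psi_T(z)=\alpha_Tz+\beta_T\bar z+\text{const}$ be an orientation-preserving affine map of $T$ onto a triangle of $\Lambda$. The coefficient $\alpha_T$ is determined up to a sixth root of unity, so
$$\zeta_T=(\alpha_T/|\alpha_T|)^6$$
is well defined. Put $\zeta_T=0$ for bad triangles. We write $T\sim T'$ if the two triangles share an edge.

**Lemma 6 (Rigidity of the orientation)** *Let $A$ be Delone and $E\ge1+\sum_Te_T+hK$.*

1. *There is a $\zeta_0$ with $|\zeta_0|=1$ and $\sum_T|\zeta_T-\zeta_0|^2\lesssim E^2$.*
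2. *If $E\lesssim L$, there are complex numbers $\xi_T$ with*
$$\sum_T|\zeta_T-\xi_T|^2+\sum_{T\sim T'}|\xi_T-\xi_{T'}|\lesssim L .$$

The proof is in Appendix C.

### 4.2. Adding and removing a row

A *corner* is a pair $(T,v)$ of a triangle and one of its vertices. Two corners $(T,v)$ and $(T',v')$ are consecutive if $T\ne T'$ and their common edge is $vv'$. Each corner is consecutive to exactly two others, so the corners form cycles. A *strip* is a path along such a cycle. In a perfect lattice it is the band between two adjacent rows.

**Definition 7 (Tame strips and ladders)** *Given numbers $\xi_T$, a strip $\Sigma$ is tame if*

- *it has at most $\eta L$ corners;*
- *its triangles are good and satisfy $|\zeta_T-\xi_T|\le\eta$;*
- *the total variation of $\xi$ along it is at most $\eta$.*

*Its cost is*
$$\mathrm{cost}(\Sigma)=\log L+\sum_{T\in\Sigma}\big(e_T+|\zeta_T-\xi_T|^2\big).$$
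*A ladder of length $m$ is a tame strip with $2m$ corners.*

The triangles of a ladder pair up into $m$ quadrilaterals. Its vertices lie on two *rails*, $a_0,\dots,a_m$ and $a_0+b_0,\dots,a_m+b_m$, and the quadrilaterals are bounded by the *rungs* $[a_i,a_i+b_i]$.

At each corner $(T,v)$ of the ladder, exactly one edge $vw$ of $T$ is a rung. Let $\tau(T,v,w)$ be the rate of change of $g_0(\hat T)$ when $v$ moves with velocity $v-w$ and $q_T$ is held fixed. The *tension* $\tau(\Sigma)$ is the sum of these rates over the ladder.

We call $A$ *stationary* if no motion of its points decreases $\Phi$ to first order. Optimal sets are stationary.

**Lemma 8 (Effect of a row)** *Let $\Sigma$ be a ladder of length $m$ in a stationary Delone set $A$. There are sets $A_\pm$ of $|A|\pm(m+1)$ points, counted with multiplicity, such that*
$$\mathcal G(A_\pm)\le\mathcal G(A)\mp\tau(\Sigma)+O(\mathrm{cost}(\Sigma)).$$
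*The centers and the integrand of $\Phi$ change only within distance $O(m)$ of $\Sigma$.*

**Proof** *Part 1: the displacement field.* Choose the maps $\psi_T$ along the ladder so that they agree on common edges. The argument of $\alpha_T$ changes by $O(\eta)$ at each step, while $\zeta_T$ and $q_T$ stay within $O(\eta)$ of their initial values. Hence all $\nabla\psi_T$ are within $O(\eta)$ of a single similarity.

Let $H:[0,m]\times[0,1]\to\Sigma$ be the piecewise affine map with $H(i,j)=a_i+jb_i$. It differs from a nondegenerate affine map by an $O(\eta)$-Lipschitz function, so it extends to a bi-Lipschitz map of the plane. The same argument shows that a tame strip never returns to its first corner.

For a triangle $T$ containing rung $i$ we have
$$b_i=\text{const}\cdot q_T^{-1/2}\zeta_T^{-1/6}+O(\sqrt{e_T}),$$
with one branch of the root along the whole ladder. Put $b_i=0$ for $i\notin[0,m]$ and $N=\mathrm{cost}(\Sigma)-\log L$. Replacing $\zeta$ by $\xi$ writes $(b_i)$ as a bounded sequence of total variation $O(1)$ plus a sequence of squared $\ell^2$-norm $O(N)$. Therefore
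$$\sum_i|b_{i+l}-b_i|^2\lesssim l+N\qquad(l\ge1).\tag{4}$$

Define $U$ on $\mathbb Z^2$ by $U(i,j)=0$ for $j\le0$, and
$$U(i,j)=\Big(1-\frac{j-1}m\Big)_+\cdot\frac1j\sum_{l=0}^{j-1}b_{i+l}\qquad(j\ge1).\tag{5}$$
Interpolate affinely on triangles, using the same diagonals as $H$. By (4), the horizontal and vertical differences of the averages at height $j$ have squared $\ell^2$-norm $O((j+N)/j^2)$. The differences of the cutoff contribute $O(1)$ in total. Summing over $j\le m+1$ shows that the integral of $|\nabla U|^2$ outside $[0,m]\times[0,1]$ is $O(\mathrm{cost}(\Sigma))$.

Set $u=U\circ H^{-1}$. This field is bounded and Lipschitz, and its support has diameter $O(\eta L)$, so it defines a field on the torus. Put $\Psi_s=\mathrm{id}+su$.

*Part 2: the region outside the ladder.* Let $a(x)$ be a center of $A$ nearest to $x$, and define
$$F(s)=\int_{\mathcal X\setminus\Sigma}\big[c(\Psi_sx,\Psi_sa(x))-2\kappa q(\Psi_sx)\big]\det\nabla\Psi_s\,dx .$$
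By (1), for $|s|\le1$,
$$|F''(s)|\lesssim\int_{\mathcal X\setminus\Sigma}\Big(|\nabla u|^2+|u(x)-u(a(x))|^2+\frac{|u|^2}{L^2}\Big)dx .$$

Every point on a shortest path from $x$ to $a(x)$ has $a(x)$ as a nearest center, so this path cannot meet both rails. Thus, except within distance $O(1)$ of the two ends, $x$ and $a(x)$ lie on the same side of the ladder. The middle term is then bounded by nearby values of $|\nabla U|^2$ on that side. We conclude that $|F''|\lesssim\mathrm{cost}(\Sigma)$.

For small $s$,
$$\mathcal G(\Psi_sA)\le F(s)+\sum_{T\in\Sigma}g(\Psi_sT)+\kappa(|A|-m),\tag{6}$$
with equality at $s=0$. By stationarity, the right side has derivative zero there.

On the triangle of a corner $(T,v)$ with rung $vw$, the field $u$ moves $v$ with velocity $v-w$, up to a translation and an error $O(\sqrt{e_T})$. The function $g_0$ is translation invariant, and its gradient at $\hat T$ is $O(\sqrt{e_T})$. Lemma 2 now gives $F'(0)=-\tau(\Sigma)+O(\mathrm{cost}(\Sigma))$. Hence
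$$F(\pm1)=F(0)\mp\tau(\Sigma)+O(\mathrm{cost}(\Sigma)).\tag{7}$$

*Part 3: the two new sets.* The map $\Psi_{-1}$ collapses each rung to a point and each triangle of $\Sigma$ to a segment. Let $A_-=\Psi_{-1}A$, counting each collapsed rung once.

The map $\Psi_1$ doubles each rung. Let $A_+$ consist of $\Psi_1A$ and the $m+1$ midpoints $a_i+b_i$. These points divide $\Psi_1\Sigma$ into $4m$ nearly equilateral triangles. By Lemma 2, their values of $g$ sum to $O(N+1)$, as do those of the original $2m$ triangles.

Both maps have degree one. They are therefore onto, and $\int q(\Psi_s)\det\nabla\Psi_s=\int q$. For $x\notin\Sigma$, serve the point $\Psi_sx$ from the center $\Psi_sa(x)$ and apply the area formula. Replacing $|\det\nabla\Psi_s|$ by $\det\nabla\Psi_s$ changes the integrand only by $O(|\nabla u|^2)$. In both cases we obtain
$$\mathcal G(A_\pm)\le F(\pm1)+\kappa(|A|-m)+O(\mathrm{cost}(\Sigma)).$$
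Combine this with (7) and with (6) at $s=0$. The locality claim holds because $u$ is bounded and supported within distance $O(m)$ of $\Sigma$. ■

### 4.3. Summing over the rows

**Proof [Theorem 5].** *Overview:* Moving a row from one ladder to another preserves the number of centers, so all ladders have nearly the same tension per unit length. We cover almost all corners by $O(L)$ strips. The six tensions through a triangle add up to a multiple of its area defect.

*Part 1: the strips.* Take $\xi$ from Lemma 6. Discard the $O(L)$ triangles that are bad or have $|\zeta_T-\xi_T|>\eta$. Cut the rest of each cycle greedily into tame strips.

A strip ends at a discarded triangle, at the length limit, at the variation limit, or at the end of its cycle. Each of the first three events occurs $O(L)$ times. Since tame strips cannot close up, every cycle contains a discarded triangle, has length $\gtrsim L$, or has variation above $\eta$. So there are $O(L)$ cycles, and $O(L)$ strips.

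Let $m_0=\lfloor\delta L\rfloor$ for a small constant $\delta$. Divide each strip into *pieces* of $2m_0$ corners and one shorter remainder, which we also count as a piece. The remainders contain $O(\delta L^2)$ corners.

Take two discs whose radii and mutual distance have order $L$. If $\delta$ is small, each disc meets at least $L$ full pieces. The quantities $\mathrm{cost}-\log L$ sum to $O(L)$ over all pieces. Hence each disc meets a ladder of length $m_0$ and cost $O(\log L)$. Call these two ladders $\Sigma^1$ and $\Sigma^2$. With $\delta$ fixed, the total cost of all pieces is $O(L\log L)$.

*Part 2: a common tension.* Let $\Sigma,\Sigma'$ be ladders of equal length $m\le m_0$ whose distance exceeds a large multiple of $m_0$. Add a row at one and remove a row at the other. The effects in Lemma 8 add, and $A$ is optimal. Doing this in both directions gives
$$|\tau(\Sigma)-\tau(\Sigma')|\lesssim\mathrm{cost}(\Sigma)+\mathrm{cost}(\Sigma').$$

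For small $\delta$, the ladders $\Sigma^1$ and $\Sigma^2$ are this far apart, and every ladder of length at most $m_0$ is this far from one of them. Let $\tau_m$ be the tension of the first $m$ quadrilaterals of $\Sigma^1$. It follows that every ladder of length $m\le m_0$ has tension $\tau_m+O(\mathrm{cost})$. Applied within $\Sigma^1$, this gives
$$\tau_{m+m'}=\tau_m+\tau_{m'}+O(\log L)\qquad(m+m'\le m_0).$$

Put $\mu=\tau_{m_0}/m_0=O(1)$ and $r_m=\tau_m-\mu m$. Then $r_m=-r_{m_0-m}+O(\log L)$, and $r_m=\frac12r_{2m}+O(\log L)$ for $m\le m_0/2$. Thus $\max|r_m|\le\frac12\max|r_m|+O(\log L)$. We have shown that
$$\tau(\Sigma)=\mu m+O(\mathrm{cost}(\Sigma))\tag{8}$$
for every ladder of length $m\le m_0$.

*Part 3: summation.* After subtracting a constant, a test function in the magnified torus satisfies $|\phi|\lesssim1$ and $\mathrm{Lip}(\phi)\le1/L$. It therefore has variation $O(1)$ along a piece. Apply (8) to the initial segments of a ladder within a piece, and sum by parts:
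$$\sum_{(T,v)\in\Sigma}\phi(x_T)\big(\tau(T,v,w)-\mu/2\big)=O(\mathrm{cost}(\Sigma)).\tag{9}$$

In each piece take the longest ladders starting at its first and at its second corner. Apart from $O(L)$ exceptions, these ladders use each triple $(T,v,w)$ exactly once.

The six motions belonging to $T$ add up to the dilation in which every vertex $v$ has velocity $3(v-x_T)$. By (2),
$$\sum_{v\ne w}\tau(T,v,w)=12\kappa\big(|\hat T|-\tfrac12\big)+O(e_T).$$
Summing (9) therefore yields
$$12\kappa\sum_T\phi(x_T)\big(|\hat T|-\tfrac12\big)=3\mu\sum_T\phi(x_T)+O(L\log L).$$
For $\phi\equiv1$ the left side is $O(L)$, so $\mu=O(\log L/L)$. Hence the left side is $O(L\log L)$ for every $\phi$. Use (3) and divide by $K$. ■

### 4.4. Convex domains

Theorem 5 also holds when $\mathcal X$ is a planar convex body, paths are confined to $\mathcal X$, and $\log q$ extends to the plane with $C^8$-norm at most $C_0$.

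Treat a boundary layer of large constant width as bad. It has area $O(L)$ and contains $O(L)$ centers. Counting angles shows that the remaining triangles number $2|A|+O(L)$, and that the degrees of the remaining vertices sum to $6|A|+O(L)$. Thus Lemma 3 and (3) hold with $h=1/L$. Appendix B applies with $\mathcal X$ in place of the fundamental domain. In Lemma 6 we extend $\zeta$ by zero to a torus containing $\mathcal X$.

In Lemma 8 the support of $u$ must avoid the boundary. In the cutoff in (5), replace $m$ by
$$m_i=\max\big\{1,\min\{m,\ \delta'\,\mathrm{dist}(H(i,0),\mathcal X^c)\}\big\}$$
with a small constant $\delta'$. In column $i$ the cutoff has gradient $O(1/m_i)$ at $O(m_i)$ sites. The cost increases by $O\big(1+\sum_{i=0}^m1/\mathrm{dist}(a_i,\partial\mathcal X)\big)$. These terms sum to $O(L\log L)$ over all pieces, and they are $O(1)$ for reference ladders in the interior. The rest of the proof is unchanged.

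## 5. Faint ripples are flattened

We return to the torus. Fix a nonzero vector $\omega$ of its dual lattice, and consider
$$\phi(x)=\cos(2\pi\,\omega\cdot x),\qquad q=1+t\phi,\qquad\int\phi\,q=\frac t2 .$$
To follow this ripple with regular hexagons, the spacing along the crests would have to differ from that along the troughs. This requires dislocations. When $t$ is too small to pay for them, the crystal is compressed only across the crests. It resists this change of shape, and so responds only partly.

**Theorem 9 (Response to a faint ripple)** *There is a constant $c_0>0$ such that, for $0\le t\le c_0\log K/\sqrt K$, every optimal set satisfies*
$$\frac1K\sum_{a\in A}\phi(a)=\frac{10}{13}\cdot\frac t2+O\Big(\frac1{\sqrt K}+\frac{t^2\sqrt K}{\log K}\Big).$$

By Theorems 5 and 9, the ratio of the reproduced amplitude to the true amplitude tends to $10/13$ if $1\ll t\sqrt K\ll\log K$. It tends to $1$ if $t\sqrt K\gg\log K$ and $q\in\mathcal Q$.

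The proof needs the following lemma, proved in Appendix D. The curl of a matrix field is $(\mathrm{curl}\,M)_i=\partial_1M_{i2}-\partial_2M_{i1}$.

**Lemma 10 (Each net dislocation costs a logarithm)** *Let $1\le E\le\epsilon_0\log^2L$ for a sufficiently small constant $\epsilon_0$. Let $M$ be a bounded matrix field with symmetric part $S+S'$, where $\|S\|_2^2\lesssim E$ and $\|S'\|_1\lesssim E^2$. Suppose that $\mathrm{curl}\,M=\sum_TB_T\mathbf 1_T/|T|$, with $B_T\in\Lambda$ and $\sum_T|B_T|\lesssim E^2$. Then every 1-Lipschitz function $\Theta$ with $|\Theta|\lesssim L$ satisfies*
$$\Big|\int\Theta\,\mathrm{curl}\,M\Big|\lesssim\frac{LE}{\log L}.$$

**Proof [Theorem 9].** Choose coordinates in which $\phi$ depends only on $x_1$. In the magnified torus, let $\Theta(x_1)$ be the primitive of $\phi$ with mean zero, so that $|\Theta|\lesssim L$. The function $c$ depends smoothly on $t$, so (1) holds with $h=t/L$.

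*Part 1: the excess.* First let $t=0$. Round a basis of the period lattice to vectors of $\Lambda$. This produces a periodic lattice $(I+O(1/L))\Lambda$ with $K+O(L)$ points on the torus. Its excess is $O(1)$ by Lemma 3, and it is stationary because its cells are centrally symmetric.

With $\xi=\zeta$, its ladders have tension $O(1)$ and cost $O(\log L)$. We can correct the number of points using $O(1/\delta)$ ladders of length at most $\delta L$, and for small $\delta$ these fit far apart. Lemma 8 shows that the optimal excess for $t=0$ is $O(\log L)$. By Lemma 3, an optimal set for $t=0$ has $\sum e_T\lesssim\log L$.

Use that set as a competitor for general $t$. Two more applications of Lemma 3 show that an optimal set for $t$ satisfies
$$1+\sum_Te_T+hK\le E,\qquad E\asymp t^2L^2+\log L .$$
For small $c_0$ we have $E\le\epsilon_0\log^2L$.

*Part 2: no strain along the crests.* Take $\zeta_0$ from Lemma 6, and rotate $\Lambda$ so that $\zeta_0=1$. Call a good triangle *regular* if $|\zeta_T-1|\le\eta$. All but $O(E^2)$ triangles are regular. On these, choose $\psi_T$ with $\alpha_T$ near $1$, and write
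$$\nabla\psi_T=R_\theta(I+S),$$
where $R_\theta$ is the rotation by $\theta=\arg\alpha_T$ and $S$ is symmetric. Put $S=0$ elsewhere. Then $\|S\|_2^2\lesssim E$, and the values $\theta^2$ sum to $O(E^2)$.

Assign to each oriented edge $vw$ a vector $\lambda_{vw}\in\Lambda$ nearest to $w-v$, with $\lambda_{wv}=-\lambda_{vw}$. On each triangle, with barycentric coordinates $l_v$, define
$$I+M=\sum_{\text{edges }vw}\lambda_{vw}\otimes(l_v\nabla l_w-l_w\nabla l_v).$$
This field is bounded, and its tangential components are continuous across edges. Its curl on $T$ is $B_T/|T|$, where $B_T\in\Lambda$ is the sum of $\lambda$ around $T$. On regular triangles $B_T=0$ and $I+M=\nabla\psi_T$, so the symmetric part of $M$ is $S+O(\theta^2+|S|^2)$.

Thus Lemma 10 applies. Since $\int\phi M_{22}=-\int\Theta\,(\mathrm{curl}\,M)_2$, it gives
$$\int\phi\,S_{22}=O(LE/\log L).\tag{10}$$

*Part 3: balance across the crests.* Move every center $a$ with velocity $(\Theta(a),0)$, and let the triangles move with their vertices. The contribution of an irregular triangle to $\mathcal G$ changes at rate $O(1)$.

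On a regular triangle the velocity gradient is $\mathrm{diag}(\phi(x_T),0)+O(1/L)$, and the strain in (2) is
$$\varepsilon=\tfrac12(q_T-1)I-S+O(e_T+t^2).$$
By Lemma 2, its contribution changes at rate
$$\frac\kappa{10}\,\phi(x_T)\,(13\varepsilon_{11}+7\varepsilon_{22})+O(e_T+t^2+1/L).$$
Optimality for both directions of motion gives
$$\int\phi\,\big(10(q-1)-13S_{11}-7S_{22}\big)=O(L).\tag{11}$$

*Part 4: counting centers.* On a regular triangle $\int_T\det(I+S)=\frac12$. By (3) and $\int\phi=0$,
$$\sum_{a\in A}\phi(a)=\int\phi\,(S_{11}+S_{22})+O(L).$$
By (10) and (11), this equals $\frac{10}{13}\cdot\frac{tK}2+O(LE/\log L)$. Divide by $K$. ■

### 5.1. Application to downsampling geometric graphs

**Corollary 11 (Worst-case rate)** *On a flat torus, whichever optimal set $A_q$ is chosen for each $q$,*
$$\sup_{q\in\mathcal Q}W(A_q,q)\asymp\frac{\log K}{\sqrt K}.$$

**Proof** Theorem 5 is the upper bound. For the lower bound, let $t$ be a sufficiently small constant multiple of $\log K/\sqrt K$. Then $1+t\phi\in\mathcal Q$, and the error term in Theorem 9 is at most $t/26$. The mean of $\phi$ over the centers therefore misses $t/2$ by at least $t/13$. ■

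For fixed $K$, optimal centers describe the large-sample limit of the medoids of a kNN graph (Alamgir et al., 2014). The corollary thus measures the part of the downsampling error that a larger input graph cannot remove. It also shows that even spacing has a price. A random subsample reproduces the amplitude of a ripple as soon as $t\sqrt K\to\infty$, whereas optimal centers remain biased until $t\sqrt K$ has order $\log K$.

The density in our lower bound depends on $K$. We do not know whether the logarithm occurs for a single fixed density, or on convex domains. Our proofs use the optimality of the hexagonal pattern and do not cover higher dimensions.

## Appendix A. Proofs of Lemmas 2 and 3

**Proof [Lemma 2].** *Part 1.* Consider an acute triangle with sides $s_i$ and circumradius $\rho$. Splitting it into six right triangles shows that the mean squared distance to the nearest vertex is $\sum s_i^2/12-\rho^2/3$.

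Apply $z\mapsto\alpha z+\beta\bar z$ to an equilateral triangle whose side vectors are the cube roots of unity, and put $J=|\alpha|^2-|\beta|^2$. Then
$$\sum s_i^2=3(J+2|\beta|^2),\qquad\rho^2=\frac{|\alpha^3+\beta^3|^2}{3J^2}.$$
The mean squared distance is thus $\frac5{36}J+\frac16|\beta|^2+O(|\beta|^3)$. Rescaling gives
$$g_0=\frac\kappa2\Big[(J-1)^2+\frac65J|\beta|^2\Big]+O(|\beta|^3),$$
which is (2). This agrees with Theorem 1.2 of Caglioti et al. (2018).

*Part 2.* The first claim follows from (1). For the second, pull the integral back to $T$ by the affine map that moves the vertices. The three functions in the minimum tie on a null set, so we may differentiate under the integral.

Freezing $q$ at $q_T$ and dropping $c_1$ changes the minimizing vertex on a set of area $O(h)$. It changes the derivative by $O(h)$, apart from the terms in which $q$ is differentiated. If $\dot x_T$ is the velocity of the centroid, those terms equal
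$$\dot x_T\cdot\nabla q(x_T)\int_T\big(2q_T\min_v|x-v|^2-2\kappa\big)dx+O(h).$$
The integral vanishes when $\hat T$ is equilateral of area $1/2$, so it is $O(\sqrt{e_T})$. ■

**Proof [Lemma 3].** The Delone property is due to Gruber (2004). We recall an argument to show that its constants are uniform.

Let $R\gtrsim1$ be the covering radius of an optimal set. Adding a farthest point gains $\gtrsim R^4$. By area counting, some center has both a cell of area $O(1)$ and another center within distance $O(1)$. Deleting it costs $O(R)$, so $R\lesssim1$. Deleting a center that has a neighbor at distance $r\le1$ now costs $O(r)$, so $r\gtrsim1$.

For the second claim, a good triangle contributes $g_0(\hat T)+O(h)$ to $\mathcal G$, and a bad one contributes $O(1)$. By (2), $g_0(\hat T)$ is comparable to the sum of the squared deviations of its sides from $\ell$. It remains to bound the number of bad triangles by $O(\mathcal G+ChK)$. We follow Bourne et al. (2014).

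By the moment lemma (Fejes Tóth, 1972), a convex polygon $P$ with at most $n$ sides satisfies
$$\int_P|x|^2\ge\kappa_n|P|^2,\qquad\kappa_n=\frac1{2n}\Big(\frac13\tan\frac\pi n+\cot\frac\pi n\Big),$$
with equality only for a regular $n$-gon centered at the origin. Here $\kappa_6=\kappa$. The quantity $1-\kappa/\kappa_n$ exceeds $0.16$, $0.037$, $0.009$ and $-0.004$ for $n=3,4,5,7$, respectively. It exceeds $-0.008$ for all $n$. Hence
$$\Delta(P,n):=\int_P|x|^2-2\kappa|P|+\kappa+\frac\kappa{200}(n-6)\ge0,$$
with equality only for $n=6$ and a centered regular hexagon of area one.

Apply this to the Euclidean Voronoi cell of each $a$, centered at $a$ and magnified by $\sqrt{q(a)}$. Take $n$ to be the degree of $a$ in the triangulation. The degrees average six, so $\sum\Delta=\mathcal G+O(hK)$. By compactness, $\Delta$ exceeds a positive constant unless $n=6$ and the cell is as close as we wish to such a hexagon. A triangle with three vertices of this kind is good. ■

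## Appendix B. Proof of Lemma 4

We patch together conformal images of $\Lambda$ along a hierarchy of low-angle grain boundaries.

*The charts.* Cover a fundamental parallelogram $\mathcal F$ by a square of side $O(L)$. Subdivide the square dyadically down to generation $J$, where $2^J\asymp L^{1/3}$. The final squares, or *leaves*, have side $\rho\asymp L^{2/3}\asymp4^J$.

For each dyadic square $Q$, let $f_Q$ be a complex affine function whose real part is the first-order Taylor polynomial of $\frac12\log q$ at the center of $Q$. Choose its imaginary part to agree with that of its parent at this center. In generation $j$, the two functions then differ by $O(4^{-j})$ on the concentric square $3Q$.

For a leaf $Q$, let $\psi_Q$ be a primitive of $e^{f_Q}$. Then $|\psi_Q'|=\sqrt q\,(1+O(4^{-J}))$ on $Q$. Give the edge between leaves $Q$ and $Q'$ *level* $j$ if their last common ancestor has generation $j$. Summing over the ancestors gives $|\psi_Q'-\psi_{Q'}'|\lesssim4^{-j}$ on $Q\cup Q'$.

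To adjust the number of points later, order the leaves row by row. Multiply $\psi_Q$ by $1+L^{-1/2}$ for the first $N$ leaves and by $1-L^{-1/2}$ for the others. Reassign level zero to the edges between the two groups. The edges of level $j$ have total length $O(2^jL)$.

*Gluing.* Divide each edge of level $j$ into segments of length $\asymp4^j$. There are $O(2^{-j}L)$ such segments. For a segment $I$ between $Q$ and $Q'$, let $\Delta_I\subset Q$ be the right isosceles triangle with hypotenuse $I$. These triangles have disjoint interiors.

Choose $\lambda_I\in\Lambda$ with $\psi_{Q'}-\psi_Q-\lambda_I=O(1)$ on $\Delta_I$. Choose $\chi_I:\Delta_I\to[0,1]$ equal to one on $I$ and zero on the legs, with $|\nabla\chi_I|\lesssim1/d_I$. Here $d_I$ is the distance to the endpoints of $I$. Set
$$\psi=\psi_Q+\chi_I(\psi_{Q'}-\psi_Q-\lambda_I)\quad\text{on }\Delta_I,$$
and $\psi=\psi_Q$ on the rest of $Q$. Modulo $\Lambda$, this map is continuous away from the endpoints.

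Exclude a neighborhood of large constant width of all endpoints and of $\partial\mathcal F$. It has area $O(L)$. Near every remaining point $x$, the gradient $\nabla\psi$ differs from one similarity of ratio $\sqrt{q(x)}$ by $O(\sigma(x))$, where
$$\sigma(x)=L^{-1/2}+\sum_{I:\ \mathrm{dist}(x,\Delta_I)=O(1)}\frac1{d_I(x)} .$$
This function is uniformly small on the remaining region, and its square has integral $O\big(L+\sum_j2^{-j}L(j+1)\big)=O(L)$.

Let $A$ consist of the remaining points $x\in\mathcal F$ with $\psi(x)\in\Lambda$. Make it Delone by filling the holes with $O(L)$ further points. Away from the excluded region, $e_T\lesssim\sigma(x_T)^2$. Hence $\mathcal G(A)\lesssim L$ by Lemma 3.

*The number of points.* On a leaf $Q$ we have $|\psi-\psi_Q|\lesssim1$, and away from $\partial Q$ the map $\psi$ is locally close to a similarity. Thus every lattice point in $\psi_Q(Q\cap\mathcal F)$ has exactly one preimage, except within distance $O(1)$ of the boundary. The leaf contributes
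$$(1\pm L^{-1/2})^2\int_{Q\cap\mathcal F}q+O(\rho)$$
points. The errors sum to $O(L^{4/3})=o(L^{3/2})$. So the total is below $K$ for $N=0$, and above $K$ when $N$ is maximal.

Increasing $N$ by one affects $O(1)$ leaves and changes the total by $O(L)$. Therefore some $N$ gives $|A|=K+O(L)$. Adding points, or deleting well-separated points, corrects the count at a cost of $O(1)$ per point. ■

## Appendix C. Proof of Lemma 6

On a good triangle write $\alpha_T=\sqrt{q_T}\,e^{\rho+i\theta}$ and $\nu=\beta_T/\alpha_T$, so that $|\rho|+|\nu|\lesssim\sqrt{e_T}$. Put $\rho=\nu=0$ on bad triangles.

Let $T\sim T'$ be good, and let the unit complex number $\omega$ be tangent to their common edge. Write $[\cdot]$ for jumps across this edge, and set $e=e_T+e_{T'}+h$. Choose $\psi_T$ and $\psi_{T'}$ to agree on the edge. Then $\alpha(1+\nu\bar\omega/\omega)$ has no jump, and taking logarithms gives
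$$i[\theta]=-[\rho]-[\nu]\,\bar\omega/\omega+O(e).$$
For $Z=e^{\pm6i\theta}$ we deduce
$$[Z(1\pm6\rho)]\,\omega\pm6[Z\nu]\,\bar\omega=O(e).$$
With $Z=0$ on bad triangles, this bound holds across every edge.

Hence $\bar\partial\big(Z(1\pm6\rho)\big)\mp6\,\partial(Z\nu)$ is a measure of total variation $O(E)$. The two signs give formulas for $\bar\partial\zeta$ and, after conjugation, for $\partial\zeta$.

Let $\tilde\zeta$ be $\zeta$ mollified at unit scale. We have $\|\zeta-\tilde\zeta\|_2^2\lesssim E$ and
$$\nabla\tilde\zeta=\mathrm{div}\,F+G,\qquad\|F\|_2^2+\|G\|_1\lesssim E,$$
for a matrix field $F$ and a vector field $G$.

Bourgain and Brezis (2003) prove that every $f\in L^2$ with mean zero on a square is the divergence of a field $Y\in H_0^1\cap L^\infty$ with $\|Y\|_\infty+\|\nabla Y\|_2\lesssim\|f\|_2$. By duality and scaling, on every rectangle $Q$ of aspect ratio at most two,
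$$\|\tilde\zeta-\tilde\zeta_Q\|_{L^2(Q)}\lesssim\|F\|_{L^2(Q)}+\|G\|_{L^1(Q)},\tag{12}$$
where $\tilde\zeta_Q$ is the mean over $Q$.

*Part 1.* Apply (12) to a square containing a fundamental domain, and normalize the mean to modulus one. This at most doubles its distance from any unit complex number. The bad triangles contribute $O(E)$.

*Part 2.* We use an adaptive piecewise constant approximation, in the spirit of Cohen et al. (1999). The measure $(|F|^2+|G|+1/L)\,dx$ has mass $O(L)$. Around each point take the axis-parallel square of mass one; its side is at most $\sqrt L$. Besicovitch's covering theorem gives a subcover $Q_1,Q_2,\dots$ with bounded overlap, and hence with $O(L)$ members. Order them by increasing size.

Let $\xi(x)=\tilde\zeta_{Q_i}$ for the first $Q_i$ containing $x$. By (12), $\|\tilde\zeta-\xi\|_2^2\lesssim L$.

The jumps of $\xi$ occur on the sets $\partial Q_i\cap Q_j$ with $j>i$, and have size $|\tilde\zeta_{Q_i}-\tilde\zeta_{Q_j}|$. By bounded overlap, each $Q_i$ meets only $O(1)$ later squares.

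Suppose a side of $Q_i$ meets $Q_j$ in a segment of length $l$. Each of the two squares contains an $l\times l$ square containing this segment. The union of these small squares is a rectangle of aspect ratio at most two and mass at most two. Applying (12) to this rectangle, to $Q_i$ and to $Q_j$ gives
$$l\,|\tilde\zeta_{Q_i}-\tilde\zeta_{Q_j}|\lesssim1.$$
So $\xi$ has total variation $O(L)$.

Let $\xi_T$ be the mean of $\xi$ on $T$. The claim follows from Jensen's inequality and the Poincaré inequality for functions of bounded variation on each $T\cup T'$. ■

## Appendix D. Proof of Lemma 10

The argument is a variant of the ball construction for dislocations of De Luca et al. (2012). For $k=1,\dots,5$ we construct atomic measures $B^k$, with masses in $\Lambda$ and total variation $O(E^2)$, such that
$$\Big|\int f\,\mathrm{curl}\,M-\int f\,dB^k\Big|\le L^{k/10}\,\mathrm{Lip}(f)\tag{13}$$
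for every Lipschitz $f$. Start with $B^1=\sum_TB_T\delta_{x_T}$. Let $n_k$ be the number of atoms of $B^k$.

*Merging atoms.* Given $B^k$, consider the scales $s_j=2^jL^{k/10+1/30}$, $j\ge1$. Call $j$ *admissible* if $s_j\le L^{k/10+2/30}$. The number of admissible indices has order $\log L$.

Let $Y_0$ be the support of $B^k$. Let $Y_j$ be a maximal subset of $Y_{j-1}$ with mutual distances above $s_j$, and move each atom by at most $s_j$ to a point of $Y_j$. Write $B_{j,y}$ for the resulting mass at $y\in Y_j$. Every atom has then moved by at most $2s_j$ in total.

Call $y\in Y_j$ *isolated* if no other point of $Y_j$ lies within $16s_j$. Otherwise $y$ or a nearby point is missing from $Y_{j+4}$. By packing, the number of non-isolated points is $O(|Y_j|-|Y_{j+4}|)$. These numbers sum to $O(n_k)$.

*The mass of an isolated point.* For isolated $y$ and admissible $j$, consider the annulus $\mathcal A_{j,y}=\{5s_j<|x-y|<6s_j\}$. Every point of $Y_0$ is within $2s_j$ of $y$ or farther than $14s_j$. Hence these annuli are disjoint for distinct pairs $(j,y)$.

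Take a smooth $\chi$ that is affine with unit gradient inside the annulus, vanishes outside it, and satisfies $|\nabla^2\chi|\lesssim1/s_j$. Integration by parts gives
$$\int(\partial_2\chi,-\partial_1\chi)\cdot\mathrm{curl}\,M=\int\big(M_{11}\partial_{22}\chi+M_{22}\partial_{11}\chi-(M_{12}+M_{21})\partial_{12}\chi\big).$$
Only the symmetric part of $M$ appears. Choosing the direction of the gradient and using (13), we get
$$|B_{j,y}|\lesssim\|S\|_{L^2(\mathcal A_{j,y})}+L^{-1/30}.$$
Nonzero vectors of $\Lambda$ have length at least $\ell$, so $|B_{j,y}|\lesssim\|S\|^2_{L^2(\mathcal A_{j,y})}$. Thus the absolute masses of isolated points sum to $O(E)$ over all admissible scales.

*Choosing a scale.* By averaging, there is an admissible $j$ with $O(n_k/\log L)$ non-isolated points and with total absolute mass $O(E/\log L)$ on the isolated points. Let $B^{k+1}$ be the merged measure at this scale. It satisfies (13) with $k+1$ in place of $k$, and
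$$n_{k+1}\lesssim\frac{n_k+E}{\log L}.$$

Since $n_1\lesssim E^2$ and $E\le\epsilon_0\log^2L$, three steps give $n_4\lesssim\epsilon_0\log L$. In the fourth step there are $O(\epsilon_0)$ non-isolated points, hence none if $\epsilon_0$ is small. So $B^5$ has total variation $O(E/\log L)$. Applying (13) with $k=5$ and $f=\Theta$ proves the lemma. ■
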